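# Padded Transformers Below Sufficient Volume: Volume Is the Logarithm of Circuit Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Padded transformers match the circuit classes $\mathsf{AC}^d$ and $\mathsf{TC}^d$ once their *volume* $V$, the product of model width and precision, is $\Omega(\log N)$. No comparable description was known for smaller volumes, which include every model of fixed size and precision. We give one for all volumes from $\Theta(1)$ to $\Theta(\log N)$. With padding between the input symbols, polylogarithmically looped $\mathsf L$-uniform causal transformers of volume $O(V)$ are equivalent to $\mathsf{NC}$ circuits that can be evaluated in one pass over the input while storing $2^{O(V)}\operatorname{polylog}N$ gate values. We also give an exact characterization for each precision and each loop count $O(\log^dN)$. Under polylogarithmic looping, all volumes up to $\log\log N$ collapse to a single finite transformer, while the volumes between $\log\log N$ and $\log N$ form a strict hierarchy. Below logarithmic volume, the loop hierarchy is unconditionally strict. The hierarchies also hold when padding is only appended, and in that setting we characterize constant volume exactly. All results cover softmax and average hard attention.

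## 1 Introduction

Padding turns circuit upper bounds on transformers into equivalences (Merrill & Sabharwal, 2025a; London & Kanade, 2025). Svete et al. (2026) show that these equivalences are robust: with $\log^dN$ loops, constant precision gives $\mathsf{AC}^d$ and logarithmic precision gives $\mathsf{TC}^d$, whatever the attention type and model width. Their one requirement is *sufficient volume*, $V=\Omega(\log N)$, which lets every position carry its own address. They single out the case $V=o(\log N)$ as their most pressing open question and expect its answer to need subclasses of $\mathsf{AC}^d$.

Exact results below the threshold concern its lowest point, unpadded models of constant size and depth. Without positional encodings (PEs), these recognize the $\mathcal R$-trivial languages if sums are rounded once (Li & Cotterell, 2025), and the star-free languages if sums are rounded after every addition (Nowak et al., 2026). Standard rotary encodings add no regular languages (Li et al., 2026). Yang et al. (2024) treat unique hard attention with finite-valued PEs. These results do not say what a slowly growing volume buys, or what looping buys when positions cannot be addressed.

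We show that the missing circuit parameter is **width**: the number of gate values that must be kept while the circuit is evaluated in one pass over its input. A position with $V$ bits cannot name another position, but it can name one of $2^{V}$ shared registers. Attention implements these registers, and it can do nothing more.

| Volume $V$ | $O(\log^dN)$ loops, constant precision | Polylogarithmic loops, any precision |
|---|---|---|
| $o(\log\log N)$ | Boolean cascades of width $2^{O(V)}$ | $\mathsf{NC}\langle\operatorname{polylog}N\rangle$ |
| $\Theta(\log\log N)$ | $\mathsf{AC}^d\langle\operatorname{polylog}N\rangle$ | $\mathsf{NC}\langle\operatorname{polylog}N\rangle$ |
| intermediate | $\mathsf{AC}^d\langle2^{O(V)}\rangle$ | $\mathsf{NC}\langle2^{O(V)}\rangle$ |
| $\Theta(\log N)$ | $\mathsf{AC}^d$ | $\mathsf{NC}$ |

*Figure 1: Exact expressivity of $\mathsf L$-uniform causal transformers with interleaved padding. Angle brackets bound the circuit width. The last row contains the previously known classes.*

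Our results are as follows.

1. **Volume is the logarithm of circuit width.** For every precision, model width and $d$, transformers with interleaved padding are equivalent to *cascades* of counters (§3), and through them to the circuit classes of Figure 1 (§4).
2. **Small volumes collapse.** With polylogarithmic looping, one transformer of constant size and precision simulates all families of volume $O(\log\log N)$ (§4).
3. **Volume and looping form strict hierarchies.** At a fixed $d$, asymptotically more volume adds languages. Constant volume with $\log^{d+1}N$ loops recognizes a language that no volume $o(\log N)$ recognizes with $\log^dN$ loops (§5).
4. **Looping helps at constant volume, with appended padding or none.** We characterize this class for every $d$. It contains every regular language at $O(\log N)$ loops, which is optimal (§6).

Padding between input symbols is used in practice (Herel & Mikolov, 2024), whereas Svete et al. (2026) append it. Our upper bounds and hierarchies hold for both placements. The equalities of Figure 1 are proved for interleaved padding, and §6 explains which equalities we obtain for appended padding.

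## 2 Preliminaries

We use the model of Svete et al. (2026) with causal masking. The input length is $N$, logarithms are binary, and resource bounds are rounded up. Inputs are binary, except that §6.1 allows any finite alphabet.

**Fixed-point arithmetic.** At precision $b$, scalars lie in $\mathbb F_b=\{a2^{-b}:a\in\mathbb Z,\ |a|\le4^b-1\}$. We write $[\cdot]$ for rounding to the nearest element. Sums, including those in inner products, run from left to right and are rounded after each addition. An addition is therefore exact unless it *saturates* at an end of $\mathbb F_b$.

**Transformers.** A layer of model width $D$ maps states $h_i\in\mathbb F_b^D$ linearly to queries $q_i$, keys $k_i$ and values $v_i$. For $j\le i$, let $s_{ij}=\langle q_i,k_j\rangle$. Softmax attention sets $e_{ij}=[\exp(s_{ij}/\tau)]$. Average hard attention sets $e_{ij}=\mathbf 1\{s_{ij}=\max_{j'\le i}s_{ij'}\}$. In both cases,

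$$Z_i=\operatorname{sum}_{j\le i}e_{ij},\qquad a_i=\operatorname{sum}_{j\le i}\big[[e_{ij}/Z_i]\,v_j\big],\qquad h_i'=g(h_i,a_i).\tag{1}$$

The map $g$ consists of the residual connections and a ReLU network with one hidden layer. The initial state is the sum of a symbol embedding and a PE. The last position decides acceptance.

Our upper bounds only use that the position-wise maps and scalar operations are logspace computable. They therefore allow layer normalization and internal precision $O(b)$. Our constructions use $\tau=1$ and omit normalization.

**Looping and padding.** A transformer has a constant number of layers, one block of which is looped. On input $x$ it runs on $x\,\square^P$ (**appended** padding) or on $\square^Px_1\square^P\cdots x_N\square^P$ (**interleaved** padding), with $P$ polynomial in $N$. A family is **$\mathsf L$-uniform** if its parameters, PEs, loop count and $P$ are logspace computable from $1^N$.

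**Notation.** Throughout, $b,D\ge1$ are nondecreasing logspace-computable functions of $N$, and $V=bD=O(\log N)$ is the **volume**. We write $\mathsf{LPT}^d_{b,D}$ for the languages of $\mathsf L$-uniform families with precision $O(b)$, model width $O(D)$, $O(\log^dN)$ loops and appended padding. We write $\mathsf{ILPT}^d_{b,D}$ for the interleaved analog. A superscript $*$ denotes the union over $d$. Every statement holds for each attention type separately. Proofs are in Appendix B.

## 3 Padded Transformers Are Cascades of Counters

**Definition 3.1 (Cascade).** A **cascade** of depth $T$, width $w$ and range $R$ has levels $1,\dots,T$ of $w$ registers each, and one input register on level $0$. Registers hold integers in $\{0,\dots,R\}$ and start at $0$. The cascade executes a fixed list of instructions of two kinds:

1. *Read* the next input bit into the input register. There are $N$ reads.
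2. *If $\varphi$, increment (or decrement) register $\rho$*, saturating at $0$ and $R$. Here $\rho$ has level at least $1$. The test $\varphi$ is "true", "$\rho'\ge c$" or "$\rho'<c$", where $\rho'$ lies on a **strictly lower** level than $\rho$ and $1\le c\le R$.

It accepts if a designated register is nonzero at the end. It is **Boolean** if $R=1$. We write $\mathsf{Casc}^d[w,R]$ for the languages of $\mathsf L$-uniform polynomial-length cascades of depth $O(\log^dN)$, width at most $w$ and range at most $R$.

A cascade is a streaming algorithm with no feedback between its registers.

**Theorem 3.2.** For all $b$, $D$ and $d\ge0$,
$$\mathsf{LPT}^d_{b,D}\subseteq\mathsf{ILPT}^d_{b,D}=\mathsf{Casc}^d\big[2^{O(V)},2^{O(b)}\big].$$

The theorem follows from two simulations. Both have polynomial size and preserve $\mathsf L$-uniformity.

### 3.1 Upper Bound

A head can be evaluated by keeping running sums for every possible query, as Nowak et al. (2026) observe for models of fixed size. At volume $V$ there are $2^{O(V)}$ queries.

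**Lemma 3.3.** A transformer with $T$ layers after unrolling, and with either kind of padding, is simulated by a cascade of depth $O(T)$, width $2^{O(V)}$ and range $2^{O(b)}$.

### 3.2 Lower Bound

**Intuition: Timing replaces addressing.** Like London & Kanade (2025), we describe the computation in the PEs of the padding. Each instruction gets one position, whose key names the register it writes and whose query names the register it tests. The saturating sum in (1) then returns that register's content. A position may have too few bits even to store its level. We therefore encode levels as distances: a pulse advances through the padding once per loop and reaches each instruction exactly when its level is due.

**Lemma 3.4.** A polynomial-length cascade of depth $T\le\operatorname{poly}(N)$, width $2^{O(V)}$ and range $2^{O(b)}$ is simulated by a transformer with interleaved padding, precision $O(b)$, model width $O(D)$ and $T+1$ loops. For Boolean cascades of width $1$, one fixed set of weights of constant size and precision suffices.

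The construction ignores the symbols at padding positions. Define the **spaced** version of a language $\mathcal L$ as
$$\mathcal L^{(c)}=\{u_0x_1u_1\cdots x_Nu_N:\ x\in\mathcal L,\ |x|=N,\ |u_i|=N^c\}.$$

**Corollary 3.5.** If $\mathcal L\in\mathsf{ILPT}^d_{b,D}$, then $\mathcal L^{(c)}\in\mathsf{LPT}^d_{b,D}$ for some $c$, with no padding.

## 4 Small-volume Transformers Are Narrow Circuits

We use a one-pass form of circuit width (cf. Pippenger, 1979).

**Definition 4.1 (Width).** A **schedule** of a circuit is an ordering of its wires such that:

1. all wires entering a gate precede all wires leaving it, and
2. the wires leaving input $x_n$ precede those leaving $x_{n'}$ whenever $n<n'$.

A gate is **live** from its first incident wire to its last. The output gate stays live to the end. The **width** is the largest number of gates that are live at the same time.

Let $\mathsf{NC}\langle w\rangle$ contain the languages of $\mathsf L$-uniform scheduled circuits of polynomial size, polylogarithmic depth and width at most $w$, with AND, OR and NOT gates of fan-in at most two.

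Define $\mathsf{AC}^d\langle w\rangle$ in the same way, with depth $O(\log^dN)$, unbounded fan-in and additional LAST gates. The wires entering a LAST gate have fixed labels $0$ or $1$. The gate outputs the label of the last wire that carries a $1$, or $0$ if there is none. This is an $\mathsf{AC}^0$ function, so $\mathsf{AC}^d\langle w\rangle\subseteq\mathsf{AC}^d$. We keep it as a gate because its usual constant-depth expansion is wide.

**Theorem 4.2 (Volume is the logarithm of width).**

(a) For all $b$ and $D$,
$$\mathsf{ILPT}^*_{b,D}=\mathsf{NC}\big\langle2^{O(V)}\operatorname{polylog}N\big\rangle.$$

(b) At constant precision, for all $D=\Omega(\log\log N)$ and $d\ge0$,
$$\mathsf{ILPT}^d_{1,D}=\mathsf{AC}^d\big\langle2^{O(D)}\big\rangle.$$

At $V=\Theta(\log N)$, the width bound is vacuous. We then recover $\mathsf L$-uniform $\mathsf{AC}^d$ and $\mathsf{NC}$, the classes found by Svete et al. (2026).

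The theorem follows from Theorem 3.2 and the following conversions.

**Lemma 4.3.** The following conversions preserve polynomial size and $\mathsf L$-uniformity. The source has depth $T$, width $w$ and, for cascades, range $R\le\operatorname{poly}(N)$.

| | Source | Target | Depth | Width |
|---|---|---|---|---|
| (i) | cascade with $R=O(1)$ | Boolean cascade | $O(T)$ | $O(w)$ |
| (ii) | cascade | Boolean cascade | $O(T\log N)$ | $O(wR^2)$ |
| (iii) | Boolean cascade | circuit | $O(T)$ | $O(wT\log N)$ |
| (iv) | circuit | Boolean cascade | $T$ | $w$ |
| (v) | cascade, any $k\le w$ | cascade of the same range | $kT$ | $\lceil w/k\rceil$ |
| (vi) | circuit | fan-in-two circuit without LAST | $O(T\log N)$ | $O(w\log N)$ |

**Corollary 4.4 (Volume collapse).** For every $V=O(\log\log N)$,
$$\mathsf{ILPT}^*_{b,D}=\mathsf{ILPT}^*_{1,1}=\mathsf{NC}\langle\operatorname{polylog}N\rangle.$$
One transformer of constant size and precision recognizes every language in this class. Only its PEs, padding and loop count depend on the language.

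## 5 Volume and Looping Form Strict Hierarchies

Unlike $\mathsf{AC}^d$ for $d\ge1$, narrow circuits admit unconditional lower bounds. In both theorems below, the separating language needs no padding. The lower bounds allow either kind of padding, as well as non-uniform weights and PEs.

**Theorem 5.1 (Volume hierarchy).** Let $V=bD$ and $V'=b'D'$ satisfy $V=o(V')$ and $V(N^2)=O(V(N))$. For every $d\ge0$, some language in $\mathsf{LPT}^d_{b',D'}$ lies outside $\mathsf{ILPT}^d_{b,D}$. If $V'=\omega(\log\log N)$, it lies outside $\mathsf{ILPT}^*_{b,D}$.

Thus the collapse of Corollary 4.4 ends exactly at $\log\log N$.

**Theorem 5.2 (Loop hierarchy).** For every $d\ge0$, some language in $\mathsf{LPT}^{d+1}_{1,1}$ lies outside $\mathsf{ILPT}^d_{b,D}$ for all $b,D$ with $bD=o(\log N)$.

At sufficient volume, strictness for all $d$ is equivalent to the non-collapse of the $\mathsf{NC}$ hierarchy, which is open.

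The proof uses pointer chasing (Nisan & Wigderson, 1993). Related lower bounds are known for unpadded decoders of constant depth (Chen et al., 2024) and for loops with frozen keys and values (Xie et al., 2026). Here the loop count grows, padding is polynomial, and every position is updated in every loop.

## 6 Constant-volume Transformers Are Sweeping Machines

We now turn to appended padding.

### 6.1 Exact Loop Counts

An automaton is **counter-free** if no word permutes a set of its states nontrivially.

**Definition 6.1 (Sweeping machine).** A **sweeping machine** is a deterministic letter-to-letter transducer whose automaton is counter-free. Its tape initially holds $x\,\square^P$, with a logspace-computable advice word depending only on $N$ on a second track. A **sweep** rewrites the tape from left to right, starting in the initial state. After a prescribed, logspace-computable number of sweeps, the last cell decides acceptance.

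This is a counter-free variant, with advice, of the iterated transducers studied by Kutrib et al. (2022).

**Theorem 6.2.** For every $d\ge0$, $\mathsf{LPT}^d_{1,1}$ is the class of languages recognized in $O(\log^dN)$ sweeps. For $d=0$, neither kind of padding adds power, and the class is $\mathsf{FO}[<]$ with logspace-computable unary numerical predicates.

This fills the $\mathsf L$-uniform cells left blank in Figure 1 of Svete et al. (2026). They also suggest that simple PEs may be too weak for constant-precision transformers to profit from looping. The next theorem shows that very simple ones suffice.

**Theorem 6.3.** Every regular language is recognized with $O(\log N)$ loops by an unpadded transformer with fixed weights, constant model width and constant precision. Its PE is independent of $N$ and is computed by a finite automaton from the binary position. At constant volume, PARITY needs $\Omega(\log N)$ loops with any PEs and padding.

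Earlier logarithmic-depth constructions use volume $\Omega(\log N)$ (Liu et al., 2023; Merrill & Sabharwal, 2025b). Ours recovers a whole binary tree over the positions from one aperiodic bit, the paperfolding sequence.

### 6.2 Polylogarithmic Looping

The volume collapse does not depend on interleaving. Call data attached to input position $n$ **succinct** if it is computable in time $\operatorname{polylog}N$ from $n$ and a logspace-computable advice string of length $\operatorname{polylog}N$. Call a cascade **real-time** if, for $0\le n<N$, the list of instructions between its $n$th and $(n+1)$st reads is succinct. Instructions after the last read are unrestricted.

**Theorem 6.4.** Let $V=O(\log\log N)$. A language has an $\mathsf{LPT}^*_{b,D}$ family with succinct PEs on the input positions if and only if it has $\mathsf L$-uniform real-time cascades of polylogarithmic depth, width and range. In particular, this class does not depend on $b$ or $D$.

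Some restriction on the work between reads is needed, at least without uniformity.

**Proposition 6.5.** Let $V=\Omega(\log\log N)$ and $V=o(\log N)$. For the non-uniform versions of the classes, $\mathsf{ILPT}^0_{b,D}\not\subseteq\mathsf{LPT}^*_{b,D}$.

## 7 Discussion

**Volume against looping.** One layer carries $2^{O(V)}$ bits past a position, and $T$ layers carry $T\cdot2^{O(V)}$. Polylogarithmic looping therefore absorbs $O(\log\log N)$ bits of volume. At $V=\Theta(\log N)$, one layer can carry the entire input. This explains both thresholds in Figure 1.

**The role of arithmetic and masking.** The constructions use the left-to-right saturating sums of Li et al. (2024) and Svete et al. (2026), including in the attention normalizer. We make no claim for sums that are rounded only once, or for non-causal attention.

**What remains open.** For appended padding, our equalities cover constant volume at every $d$, and volume $O(\log\log N)$ with succinct PEs under polylogarithmic looping. In the other cases we have the upper bound, its converse for spaced languages, and the hierarchies, but no equality. We also do not characterize fully uniform looped models.

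## 8 Conclusion

Padded transformers keep an exact circuit description below sufficient volume. With interleaved padding, loops correspond to circuit depth and volume corresponds to the logarithm of circuit width. The known equivalence with $\mathsf{NC}$ is the point at which the width bound stops being a restriction.

## A Theoretical Gadgets

### A.1 Transformer Gadgets

Constructions use precision $p=\kappa b$ for an integer constant $\kappa\ge8$. Put
$$\varepsilon=2^{-p},\qquad M=4^p-1,\qquad B=M\varepsilon=\max\mathbb F_p.$$
We represent $y\in\{0,\dots,2M\}$ by $-B+y\varepsilon$. A running sum of terms in $\{-\varepsilon,0,\varepsilon\}$ is then a saturating **counter** of range $2M$ that starts at $M$.

**Lemma A.1 (Position-wise operations).** A constant number of layers can erase a coordinate, apply a fixed Boolean function to stored bits, or compute $\mathbf 1\{y+\theta>0\}$ from stored scalars $y$ and $\theta$.

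*Proof.* Set all attention matrices to zero. Adding $\operatorname{ReLU}(-y)-\operatorname{ReLU}(y)$ erases $y$. The maps $\operatorname{ReLU}(y+z-1)$ and $\operatorname{ReLU}(1-y)$ write AND and NOT into empty coordinates.

For the last claim, $u=[y+\theta]$ has the sign of $y+\theta$, and
$$\operatorname{ReLU}(u)-\operatorname{ReLU}([u-\varepsilon])=\varepsilon\,\mathbf 1\{u>0\}.$$
Multiply this by $2^{p-1}$ and then by $2$. ∎

We erase all scratch coordinates after use.

**Lemma A.2 (Addressed counters).** Let each position have a key address and a query address, each of $m$ digits in $\{0,\dots,2^b-1\}$, and a value vector with entries in $\{-1,0,1\}$. Let $J_i$ be the set of $j\le i$ whose key address equals the query address of $i$, and assume $J_i\ne\emptyset$. If the addresses are supplied in $O(m)$ PE coordinates, one head of either attention type has the following properties.

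1. If $J_i=\{j\}$, it returns $v_j$.
2. If $|J_i|\ge2^p$, it returns in each coordinate the counter obtained from the steps $v_j$, $j\in J_i$, in order.

*Proof.* Let $C=p+1$. Encode a query digit $a$ as $(2Ca,-Ca^2,-C)$ and a key digit $a'$ as $(a',1,a'^2)$. All products are integers of magnitude at most $2C4^b<B$, so they are exact.

From a partial score $s\le0$, the first term of a triple cannot saturate, and the other two are nonpositive. The triple therefore yields $\max(-B,\,s-C(a-a')^2)$. So the score is $0$ on $J_i$ and at most $-C$ elsewhere. Since $e^{-C}<\varepsilon/2$, both attention types give $e_{ij}=\mathbf 1\{j\in J_i\}$.

If $|J_i|=1$, then $Z_i=1$. If $|J_i|\ge2^p$, then $Z_i=B$. As $\varepsilon<1/B<3\varepsilon/2$, each $j\in J_i$ then receives weight $\varepsilon$. ∎

**Lemma A.3 (Latch).** Let each position $j$ hold $y_j\in\{0,1,\bot\}$. A constant number of layers of constant volume, without padding, give each position $i$ the last symbol other than $\bot$ in $y_1\cdots y_{i-1}$, or $0$ if there is none. The PEs are ultimately periodic and independent of $N$.

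*Proof.* Take $b=1$ and $K=2M$.

**Step 1: Shifting a bit.** We first copy a bit $z_{i-1}$ to position $i$. Use a head with one common address and $K+2$ counters, indexed modulo $K+2$. Position $j$ adds $z_j$ to counter $j$, adds $0$ to counter $j-1$, and adds $-1$ to all others.

At a position $i\ge K+2$, the last steps of counter $i-1$ are $K$ decrements, then $z_{i-1}$, then $0$. So this counter equals $z_{i-1}$, and Lemma A.1 extracts it. Positions $2\le i\le K+1$ use Lemma A.2(1) instead, with key addresses $\min(j,K+2)$. In that head, all other positions query their own key.

**Step 2: The latch.** Divide the positions into blocks of length $K$. After $2K$ shifts, each position knows the symbols of the previous block and the earlier symbols of its own block.

Use one more counter. All positions of block $1$ add $-1$. All positions of block $t+1$ add $+1$, $-1$ or $0$, according as the last symbol other than $\bot$ in block $t$ is $1$, is $0$, or does not exist. At the end of block $t+1$, the counter is $K$ if the latch value after block $t$ is $1$, and $0$ otherwise.

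A position in block $t+2$ obtains this bit by at most $K$ shifts and combines it with the symbols it knows. Positions in block $1$ need only those symbols. ∎

### A.2 Cascades and Automata

In a cascade, we **set** or **clear** a register by $R$ increments or decrements.

**Lemma A.4 (Formulas).** A cascade can write the value of a DNF over tests into a register, using one scratch register above the tested registers and below the target.

*Proof.* Clear the target. For each term, set the scratch register, clear it if any test of the term fails, and set the target if the scratch register is nonzero. ∎

**Fact A.5 (Krohn & Rhodes, 1965; McNaughton & Papert, 1971).**

1. Every counter-free automaton is simulated by a fixed sequence of bits, initially $0$. On each letter, each bit is set, cleared or kept, depending only on the letter and the previous values of earlier bits. The automaton's state is a function of the bits.
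2. Counter-free transducers are closed under composition and parallel product.
3. Counter-free automata recognize exactly the $\mathsf{FO}[<]$-definable languages.

An automaton whose letters act as order-preserving maps of a finite chain is counter-free. This covers saturating counters, as Li et al. (2024) observe.

### A.3 Pointer Chasing

We include a proof of the form of the round lower bound that we need.

**Lemma A.6.** Let player $j\in\{1,\dots,k\}$ hold $f_j:\{0,1\}^s\to\{0,1\}^s$. In each of $k-1$ rounds of a deterministic protocol, all players simultaneously broadcast $S$ bits each. If $kS\le2^{s-1}$, the transcript does not determine the last bit of $f_k(\cdots f_1(0^s))$.

*Proof.* Call a point $z$ *free* for a set $F$ of functions if $f(z)$ takes more than $2^{s-1}$ values as $f$ ranges over $F$. A set with $u$ non-free points has density at most $2^{-u}$.

After $t$ rounds, we maintain fixed functions $f_1,\dots,f_t$ and sets $F_j$, for $j>t$, such that:

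- each $F_j$ has density at least $2^{-tS}$;
- all choices from these sets give the same transcript so far;
- $z_t=f_t(\cdots f_1(0^s))$ is free for $F_{t+1}$.

This holds at $t=0$. For $t\le k-2$, restrict each $F_j$ with $j\ge t+2$ to its most frequent next message. At most $(t+1)S\le2^{s-1}$ points are now non-free for $F_{t+2}$. Since $z_t$ is free for $F_{t+1}$, some $f_{t+1}\in F_{t+1}$ maps it to a point that is free for $F_{t+2}$. Fix this function.

At $t=k-1$, the value $f_k(z_{k-1})$ ranges over more than half of all points, so both last bits occur. ∎

## B Proofs

### B.1 Proofs of the Cascade Characterization

**Proof of Lemma 3.3.** Let $b$ and $D$ be the actual precision and model width. A register of range $2(4^b-1)$ represents an element of $\mathbb F_b$, with the midpoint representing zero. Initial unconditional increments bring it there. A saturating addition is a sequence of unit steps in one direction.

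**Step 1: Registers.** The cascade visits the positions $j$ of the padded input in order. For each layer, it keeps a one-hot encoding of the current position's state. Write $e(s,\mu)=[\exp(s/\tau)]$ for softmax attention and $e(s,\mu)=\mathbf 1\{s=\mu\}$ for average hard attention. For each layer, each $q\in\mathbb F_b^D$, all $\mu,z\in\mathbb F_b$ and each coordinate $c$, the cascade also keeps:

- a flag $F_{q,\mu}$, set once some position has had $\langle q,k_j\rangle=\mu$;
- the running sum $Z_{q,\mu}$ of the terms $e(\langle q,k_j\rangle,\mu)$;
- the running sum $A_{q,\mu,z,c}$ of the terms $\big[[e(\langle q,k_j\rangle,\mu)/z]\,v_{j,c}\big]$, with any fixed convention for $z=0$.

These are $2^{O(V)}$ registers per layer.

**Step 2: Updates.** At each position, the cascade writes the initial state, after a read if the position holds an input bit. It then treats the layers in order. Every update in Step 1 depends only on the state $h$ entering the layer. So for each possible $h$, we issue its updates conditional on the one-hot register of $h$.

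**Step 3: Outputs.** Let $q$ be the query of $h$, let $\mu$ be the largest score with $F_{q,\mu}$ set, and let $z=Z_{q,\mu}$. By (1), the attention output is $a=(A_{q,\mu,z,c})_c$. Each bit of the one-hot encoding of $g(h,a)$ is thus a DNF with at most one term per tuple $(h,\mu,z,a)$. Apply Lemma A.4.

Each layer takes three levels and $2^{O(V)}$ instructions per position. A final DNF evaluates the output layer. The list is generated by enumerating $O(\log N)$-bit objects and evaluating logspace maps. ∎

**Proof of Lemma 3.4.** Choose $\kappa$ so that $R\le M$. The address of a register is its index within its level. It takes $O(D)$ digits of $b$ bits.

**Step 1: Matching the range.** We rewrite the cascade for counters of range $2M$ that start at $M$.

- Follow each original increment by $2M-R$ unconditional increments and then $2M-R$ unconditional decrements of the same register. These map $y$ to $\min(y,R)$.
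- Replace each read by $2M$ decrements of the input register and one *input increment*, which fires if the input bit is $1$.
- Begin with $M$ decrements of every register.
- End with an instruction that tests the output register and writes nothing.

Every test has the same outcome as before, and the length remains polynomial.

**Step 2: Layout.** Positions are either *cells* or *fillers*. Each instruction gets a cell, preceded by $T+1$ idle cells. Every cell is preceded by at least $2M$ fillers. The input increments sit on the input symbols, and all other positions are padding. Extra fillers make every gap equal to $P=N^c$ for a constant $c$.

The PE records the kind of the position and the parity of the index of the first cell at or after it. For an instruction, it also records the sign of the step, the written address as key, the tested address as query, and the test. A position that writes nothing has key address $0$ and sign $0$. A position without a test queries its own key.

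Each instruction has a *firing bit*. Initially it is $1$ for an unconditional instruction, the input bit for an input increment, and $0$ otherwise.

Finally, the PE places two kinds of *pulses*. An instruction writing level $\ell$ has a write pulse $\ell+1$ cells to its left. An instruction testing level $\ell'$ has a test pulse $\ell'+1$ cells to its left. The whole PE has $O(D)$ coordinates and is logspace computable.

**Step 3: Moving the pulses.** Each loop first moves all pulses one cell to the right. For each kind of pulse, use two counters under one common address. The fillers before cell $i$ decrement counter $i\bmod2$, and cell $i$ adds its pulse bit to that counter. All other steps are zero. By Lemma A.2, cell $i+1$ finds the pulse bit of cell $i$ in counter $i\bmod 2$. The first cell receives $0$.

Number the loops $t=0,\dots,T$. A pulse for level $\ell$ reaches its instruction in loop $\ell$. It then travels at most $T$ further cells, so it never reaches another instruction.

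**Step 4: Executing a level.** Next, the loop applies Lemma A.2 with the register addresses. The value of a position is
$$\text{sign}\times\text{firing bit}\times\text{write pulse}.$$
An instruction holding a test pulse replaces its firing bit by the outcome of its test on the returned counter. To test $y\ge c$, apply Lemma A.1 to the returned scalar and $\theta=B-(c-1)\varepsilon$, which is stored in the PE.

We show by induction on $t$ that loop $t$ evaluates all tests of level $t$ correctly. Only instructions writing level $t$ have nonzero values in this loop. Their firing bits are correct, because they were either correct initially or determined by a test of a lower level. Each tested address occurs at least $M\ge2^p$ times among the initial decrements. So Lemma A.2(2) returns the content of the tested level-$t$ register at that point of the list. The testing instruction itself contributes zero, since it does not write level $t$.

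After loop $T$, the firing bit of the last position is the answer. The weights depend only on $p$ and the number of address digits, which proves the last claim. ∎

**Proof of Corollary 3.5.** Apply Lemmas 3.3 and 3.4. The resulting transformer inspects the symbol only at input increments. Use it, without padding, at length $N+(N+1)N^c$, and reject at all other lengths. ∎

### B.2 Proofs of the Circuit Characterization

**Proof of Lemma 4.3.** A *dyadic interval* has the form $(a2^h,(a+1)2^h]$. The binary expansion of $j$ partitions $(0,j]$ into dyadic intervals. Each of them is the last interval of its length completed by time $j$.

(i) A register is a fixed counter-free automaton over the letters $-1,0,+1$. Replace it by the bits of Fact A.5(1), on successive levels with scratch levels between them. For each instruction, update these bits from last to first, so that each sees the previous values of the earlier ones. The conditions for setting and clearing are DNFs over lower levels. Then recompute the bits $\mathbf 1\{\rho\ge c\}$ for use in later tests.

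(ii) The $j$th instruction on a register $\rho$ induces a map on $\{0,\dots,R\}$ that is determined by its test. Store maps as Boolean tables with $(R+1)^2$ entries.

Stage $h$ stores, in two alternating slots, the composed maps of the last two completed dyadic intervals of length $2^h$. When an interval is completed, its table is computed from the two tables of stage $h-1$. After instruction $j$, a further $O(\log N)$ stages apply to $0$, in order, the maps of the intervals that partition $(0,j]$. A last stage computes the bits $\mathbf 1\{\rho\ge c\}$. Each stage consists of DNFs of size polynomial in $R$, so Lemma A.4 applies.

(iii) Fix a register, and let gate $u_j$ compute the test of its $j$th instruction. This gate is a constant, or a copy or negation of the current input or of a lower register's current value.

For each dyadic interval $I$, feed the gates $u_j$ with $j\in I$ into two LAST gates. The gate $g_I^+$ says that the last instruction firing in $I$ is a set. The gate $g_I^-$ says that it is a clear. The register's value after instruction $j$ is a LAST gate over the intervals that partition $(0,j]$, with label $1$ on each $g_I^+$ and label $0$ on each $g_I^-$.

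This costs depth three per level. Schedule the wires in the order of the instructions. For each register and interval length, only the gates of the current and the last completed interval are live. Hence each register has $O(\log N)$ live gates.

(iv) We first assign each gate one of $w$ colors, so that gates of the same color are never live together. Rank the gates by the start of their lifetimes and, separately, by the end. The first $w$ gates to start get distinct colors. The $(w+k)$th gate to start inherits the color of the $k$th gate to end. That gate has already ended, since at most $w$ gates are live. Ranks are computed by counting, and a color is found by following inheritances backwards. Both take logarithmic space.

A gate uses the register of its color on every level. When its lifetime starts, set these registers for AND and NOT, and clear them for OR and LAST. Each entering wire becomes one conditional instruction per level:

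- AND is cleared if the source is $0$.
- NOT is cleared if the source is $1$.
- OR is set if the source is $1$.
- LAST receives the wire's label if the source is $1$.

The instruction on level $t$ tests the source's register on level $t-1$, or the input register if the source is an input. On level $1$, wires from gates are omitted. Reads are inserted as the schedule advances through the inputs. By induction on $t$, level $t$ computes every gate of depth at most $t$ correctly.

(v) Split each level into $k$ consecutive levels.

(vi) Replace each gate by a balanced binary tree over its entering wires, in schedule order. For LAST, use the associative operation "rightmost element other than $\bot$" on $\{0,1,\bot\}$. Copy each wire into its leaf at its scheduled time, and evaluate each node as soon as its children are complete. Each tree has $O(\log N)$ live gates, all within the lifetime of the original gate.

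All other bookkeeping in these conversions uses $O(\log N)$-bit counters. ∎

**Proof of Theorem 4.2 and Corollary 4.4.** For the forward inclusion in (a), apply Theorem 3.2 and then (ii), (iii) and (vi). For the reverse inclusion, apply (iv), move the polylogarithmic factor from width to depth by (v), and apply Theorem 3.2.

For (b), conversions (i) and (iii) give depth $O(\log^dN)$ and width $2^{O(D)}\log^{d+1}N=2^{O(D)}$. The reverse inclusion follows from (iv) and Theorem 3.2.

The equalities of the corollary follow from (a). By (iv) and (v), every language in the class has Boolean cascades of width $1$ and polylogarithmic depth. The last claim of Lemma 3.4 applies to these. ∎

### B.3 Proofs of the Hierarchies

In each proof we give a cascade for a language $\mathcal L$. The separating language is its spaced version $\mathcal L^{(c)}$ from Corollary 3.5. A transformer for $\mathcal L^{(c)}$ yields a cascade for $\mathcal L$: apply Lemma 3.3 and fix the ignored bits to $0$. This step needs no uniformity and changes the input length only polynomially.

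**Proof of Theorem 5.1.** Let $m=\min(\lfloor N/2\rfloor,\,2^{V'}\log^dN)$. Let $\mathcal L$ contain the strings whose first $m$ bits equal their next $m$ bits. A Boolean cascade of width $2^{V'}$ and depth $O(\log^dN)$ stores the first block and compares it with the second.

An $\mathsf{ILPT}^d_{b,D}$ family for $\mathcal L^{(c)}$ gives a cascade for $\mathcal L$ whose registers hold $2^{O(V)}\log^dN=o(m)$ bits in total. Two different first blocks then lead to the same register contents. Appending one of them to both gives a contradiction.

If $V'=\omega(\log\log N)$, then $2^{O(V)}\operatorname{polylog}N=o(m)$, and the same argument applies to $\mathsf{ILPT}^*_{b,D}$. ∎

**Proof of Theorem 5.2.**

**Step 1: The language.** For $1\le s\le\frac12\log N$, put $k_s=\lceil\log^{d+1}N/s\rceil$. For each $s$ in turn, the input lists the tables of $k_s$ functions $f_1,\dots,f_{k_s}$ on $\{0,1\}^s$. These take $\sqrt N\operatorname{polylog}N$ bits, and the remaining bits are ignored. The input is in $\mathcal L$ if the tables fit and, for some $s$, the string $f_{k_s}(\cdots f_1(0^s))$ ends in $1$.

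**Step 2: A narrow cascade.** Store each pointer $z_j=f_j(z_{j-1})$ on $s$ levels of width $1$. While reading the table entry $f_j(a)$, test whether $z_{j-1}=a$, and if so copy the entry to $z_j$. This needs a constant number of scratch levels for each $j$, so the depth is $O(sk_s)=O(\log^{d+1}N)$. The levels are cleared and reused for each $s$, and a top register accumulates the OR. Hence $\mathcal L\in\mathsf{ILPT}^{d+1}_{1,1}$.

**Step 3: The lower bound.** Suppose $\mathcal L^{(c)}\in\mathsf{ILPT}^d_{b,D}$ with $bD=o(\log N)$. Then $\mathcal L$ has cascades of depth $T=O(\log^dN)$ with width and range at most $2^U$, where $1\le U=o(\log N)$. Choose $s=\lceil\sqrt{U\log N}\rceil$, so that
$$s=o(\log N)\qquad\text{and}\qquad s=\omega(U+\log\log N).$$
For large $N$, we have $k:=k_s>T$. Fix all input bits outside the instance for this $s$ to zero.

Cut the instruction list just before the first read of each of $f_2,\dots,f_k$, and give the $j$th part to player $j$. In round $\ell$, each player broadcasts the map that its part induces on each register of level $\ell$. It can compute these maps because it knows its own input, and the earlier rounds determine the starting contents of all lower registers. A message has $S=2^{O(U)}$ bits.

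After $T\le k-1$ rounds, the transcript determines the output. But $kS\le2^{s-1}$ for large $N$, which contradicts Lemma A.6. ∎

### B.4 Proofs for Appended Padding

**Proof of Theorem 6.2.**

**Step 1: Transformers to sweeps.** At constant volume, a layer is a finite transducer whose state consists of the registers $F$, $Z$ and $A$ from the proof of Lemma 3.3. Each letter acts on each of them by an order-preserving map, so the transducer is counter-free.

One sweep does three things. It applies the pre-loop layers to the input track, and uses the result wherever the work track is still blank. It applies the looped block to the work track. It then applies the remaining layers and stores their decision on a separate track. By Fact A.5(2), this sweep is counter-free.

A constant-volume family realizes only finitely many such transducers. We run them in parallel and let the advice select the right one. The advice also holds the PEs.

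**Step 2: Sweeps to transformers.** Put the advice in the PEs. Take the bits of Fact A.5(1) in order. For each bit, position $i$ computes its action from its own letter and the values of the earlier bits just before $i$. Lemma A.3 then supplies the value of this bit just before $i$. After constantly many layers, each position knows the transducer's state and rewrites its letter. These layers form the looped block.

**Step 3: Constant depth.** For $d=0$, the layers compose into one counter-free automaton, under either kind of padding. Each stretch of padding acts on its states by a logspace-computable map, which we store in the advice of a neighboring input symbol. The new automaton's transitions are compositions of old ones, so it is still counter-free. Fact A.5(3) and Step 2 complete the proof. ∎

**Proof of Theorem 6.3.**

**Upper bound.** We run the prefix scheme of Sklansky (1960) on the transition monoid of the language. Let $\pi(n)=1$ if the odd part of $n$ is $1\bmod4$, and $\pi(n)=0$ otherwise. This is the paperfolding sequence. The advice at position $n$ is $(n\bmod2,\pi(n))$.

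After $h$ sweeps, we maintain two properties:

- Exactly the multiples of $2^h$ are marked, and each knows whether it is an odd multiple.
- Position $i$ holds the product $g_i$ of the letters in $(j,i]$, where $j\ge0$ is the largest multiple of $2^h$ below $i$.

For $h=0$, this is a position-wise initialization. In a sweep, the transducer remembers the old content of the last marked position $j<i$, if there is one. Every letter acts as the identity or a constant, so it is counter-free.

If $j$ is an odd multiple, position $i$ replaces $g_i$ by $g_jg_i$. Odd multiples lose their marks. A remaining mark $i=2^{h+1}k$ has $j=2^h(2k-1)$, so $k$ is odd exactly when $\pi(j)=1$. This restores both properties.

After $\lceil\log N\rceil$ sweeps, $g_N$ is the product of the whole input. Apply Step 2 of the previous proof. The PEs consist of $\pi$ and ultimately periodic sequences, so a finite automaton computes them from the binary position.

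**Lower bound.** By Lemma 3.3 and conversions (i) and (v), a constant-volume transformer with $T$ layers yields a Boolean cascade of width $1$ and depth $k=O(T)$.

For $\ell=0,\dots,k$, we fix all but at least $N/4^\ell$ input bits. We also partition the instruction list into consecutive parts, one for each free bit. Within each part, the contents of levels at most $\ell$ will depend only on that part's bit. For $\ell=0$, start a new part at each read after the first.

Consider the register on level $\ell+1$. Each part acts on it as the identity or as a constant, depending only on the part's bit. Call a part *active* if it acts as a constant for some value of its bit.

- If at most half of the parts are active, fix their bits arbitrarily.
- Otherwise, fix the bits of the inactive parts arbitrarily. Fix the bit of every second active part so that it acts as a constant.

In both cases, at least a quarter of the bits stay free. The register's content at the start of each surviving part no longer depends on any free bit. Merge each fixed part into the preceding surviving part, or into the first one if none precedes it. This restores the invariant.

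At $\ell=k$, the output depends on only one free bit. For PARITY this forces $N/4^k<2$, so $T=\Omega(\log N)$. ∎

**Proof of Theorem 6.4.** In Lemma 3.3, the instructions for an input position are computed from its PE, the loop count and the tables of the layers' maps. The tables have size $2^{O(V)}\le\operatorname{polylog}N$ and can serve as advice. So succinct PEs give a real-time cascade.

For the converse, Theorem 6.2 reduces the task to building a sweeping machine with polylogarithmically many sweeps and succinct advice on the input positions.

**Step 1: Blocks.** Divide the tape into blocks of length $\beta=\operatorname{polylog}N$, and divide the instruction list into corresponding consecutive parts. A block containing input bits receives the part that reads them. Each instruction after the last read receives its own block of padding. The advice writes into each block its boundaries, its index, $N$, the cascade's advice string and, in the padding, its instruction. On input positions, this is succinct.

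**Step 2: Evaluating the levels.** Each block runs a Turing machine within its own cells. Suppose it knows the contents of all registers below level $\ell$ at the start of its part. It can then regenerate and replay its instructions to find the map that they induce on each register of level $\ell$. This takes polylogarithmic time and space $\operatorname{polylog}N+O(\log\beta)$, where the first term does not depend on $\beta$. We choose $\beta$ large enough to hold this workspace.

The blocks compute prefix compositions of these maps in $O(\log N)$ doubling rounds, as in Theorem 6.3. Each block knows its role from its index. One more round passes each result to the next block, which now knows its starting contents on level $\ell$.

All communication proceeds bit by bit in one form: some blocks post a bit, and each block reads the nearest bit posted to its left. An identical timer on a separate track of every block keeps the phases aligned. After polylogarithmically many steps, the last block posts the answer.

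**Step 3: Sweeps.** One sweep simulates one step of all machines. The transducer remembers its last two letters and the last bit posted before them. This makes it counter-free. On reading cell $i$, it knows the neighborhood of cell $i-1$ and writes that cell's successor into cell $i$.

The simulated tape thus moves one cell to the right per sweep, which polylogarithmic extra padding absorbs. The last cell records the posted answer. ∎

**Proof of Proposition 6.5.** Let $s=\lfloor\frac14\log N\rfloor$ and $n=\lfloor N/s\rfloor$. Consider the sets
$$A=A_1\times\cdots\times A_n\times\{0^{N-ns}\},\qquad\emptyset\ne A_j\subseteq\{0,1\}^s.$$
There are $2^{\Omega(N^{5/4}/\log N)}$ of them. A constant-depth Boolean cascade of width $O(s)\le2^{O(V)}$ recognizes any of them by storing one block at a time and applying Lemma A.4. So any choice of one such set per length gives a language in non-uniform $\mathsf{ILPT}^0_{b,D}$.

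Now let a transformer with appended padding recognize $A$. Suppose that its layer tables, its loop count and the register contents of its cascade each fit in $S=N^{1/4}$ bits. Every $\mathsf{LPT}^*_{b,D}$ family satisfies this for large $N$.

The register contents after position $N$ determine the decision. Hence some value of them has a preimage $\Phi\subseteq A$ with $|\Phi|\ge2^{-S}|A|$. Each $j$ for which the projection of $\Phi$ differs from $A_j$ costs a factor of at most $1-2^{-s}$ in density. So there are at most $S2^s$ such $j$.

The set $A$ is therefore determined by the tables, the loop count, the first $N$ PEs, that register value and the list of exceptional sets $A_j$. These take $O(N\log N)$ bits. For every large $N$, some $A$ has no such description, and we choose that one. ∎
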